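\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\C}{\mathbb C}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\pf}{\par\emph{Proof:} }

\title{The Cost of SINR Granularity in\\ One-Bit Null Space Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A MIMO Secondary User (SU) can learn the null space of its channel to a Primary User (PU) from bits that tell only whether the PU's Signal to Interference plus Noise Ratio (SINR) went up or down. The existing convergence theory assumes that arbitrarily small changes are detected. This paper studies the worst-case learning time when changes by a factor of up to $\Gamma$ may be missed. The channel is static and has rank at most $r$, the SU has $n>r$ antennas, and the interference is sufficiently far above the noise.

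For a constant-power SU and a fixed quantizer, $\Omega(1/p)$ transmission cycles are needed to find even one null direction, while $O(1/p+n^2\log(n/\epsilon))$ cycles suffice to find $n-r$ of them to accuracy $\epsilon$. Here $p$ is an explicit tail probability of a beta distribution, which equals $\Gamma^{-r}$ when $n=r+1$. If the error is instead an unknown function of the transmitted vector, a barrier persists under arbitrary power control. For every $n>r$, learning $n-r$ null directions then takes $\Gamma^r$ cycles, up to a factor polynomial in $n$ and $\log(1/\epsilon)$. In this second model we also find the order of the number of spatial dimensions that the SU must give up in order to learn in polynomial time.
\end{abstract}

\section{Introduction}

An underlay cognitive radio with several antennas can share a band with a PU by confining its signal to the null space of the interference channel. The difficulty is to find this space when the PU does not cooperate. Noam and Goldsmith \cite{bnsl} showed that it is enough for the SU to observe a strictly monotone function of the interference that it causes, and Manolakos et al.\ \cite{track} extended this approach to tracking. In \cite{obnsl}, Noam and Goldsmith reduced the observation to one comparison per Transmission Cycle (TC). Their One-Bit Null Space Learning Algorithm (OBNSLA) performs Jacobi rotations by binary searches of accuracy $\eta$, and their analysis bounds its limiting interference by $O(\eta^2)$. Later work used one-bit information in cutting plane methods \cite{xu,gop} and in spectral estimators \cite{chi}.

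The analysis in \cite{obnsl} requires every comparison to be correct, however close the two interference levels are. A real PU resolves its SINR only to within some number of decibels. The authors of \cite{obnsl} left the theory of this granularity as an open problem. They simulated it for a channel of rank one and found that four quantization bits were enough. We show that this observation does not extend to channels of high rank, whichever algorithm is used.

This paper has two main results. Both are worst-case statements about a static channel of rank at most $r$ with $n$ transmit antennas. Both assume that the noise is small, in the sense of Section~\ref{sec:problem}, and that the target interference is at most $\epsilon\le r/(n\Gamma)$ times the largest channel gain.

The first result concerns the setting of the simulation in \cite{obnsl}: a fixed quantizer of step $\Gamma=e^\gamma$, and an SU that transmits at constant power. We determine the optimal number of TCs up to an absolute constant factor and an additive term $O(n^2\log(n/\epsilon))$. For fixed $\Gamma$ this number is exponential in $r$. The exponential cost is paid only once, while the SU waits for the first change in the quantizer's output.

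The second result concerns an SU with arbitrary power control, whose observation is distorted by a beam-dependent factor between $1$ and $\Gamma$. Learning the whole null space then takes $\Gamma^r$ TCs, up to a factor polynomial in $n$ and $\log(1/\epsilon)$. The upper bound does not depend on the condition number of the channel. When $\log(1/\epsilon)$ is polynomial in $n$, the whole null space can thus be learned in polynomially many TCs exactly when $\gamma=O((\log n)/r)$. Beyond this point the SU loses on the order of $\gamma^2r^2/\log n$ dimensions, and for $\gamma\gg\sqrt{(\log n)/r}$ it loses all of them. We also show that in this model an exponential cost must be paid repeatedly as $\epsilon$ decreases.

The closest earlier results lie outside cognitive radio. Singer and Vondr\'ak \cite{singer} and Risteski and Li \cite{risteski} proved lower bounds for convex optimization with bounded errors in the function values. They hide a random instance inside the permitted error by concentration of measure, and our lower bounds use the same principle. Their results concern general convex functions and do not give the dependence on rank and nullity. Hardt and Woodruff \cite{hardt} recover most of the row space of a linear sketch from polynomially many very coarse norm estimates. Their method varies the norm of the query $x$ and needs answers that depend on $x$ only through the sketch. Each of our two models lacks one of these properties. Finally, the probability $p$ is the complex analogue of the optimal failure probability of a Johnson--Lindenstrauss embedding, which was found by Skorski \cite{skorski}. We use his argument that equal singular values are the extreme case. To our knowledge, the learning time has not previously been determined in either of our models.

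\section{The Null Space Learning Problem with Granularity}\label{sec:problem}

Let $H$ be the channel from the SU's $n$ antennas to the PU's receiver, and suppose that its rank is at most $r$, where $1\le r<n$. Write
\[
G=H^*H,\qquad f(x)=\|Hx\|^2=x^*Gx,\qquad \lambda=\|G\|,
\]
where $\|\cdot\|$ is the Euclidean or the spectral norm. The noise power at the PU is $\sigma^2>0$, so its SINR is inversely proportional to $\sigma^2+f(x)$. In the $t$th TC the SU transmits $x(t)\in\C^n$. This produces a level $q(t)$, and the SU learns whether $q(t)\ge q(t-1)$. Thus only consecutive TCs are compared, which is the case $M=1$ of \cite{obnsl}.

Fix $\Gamma=e^\gamma>1$. We consider two versions of the Observation Constraint (OC).

\paragraph*{OC-Q (fixed quantizer, constant power)}
The SU transmits unit vectors, and $q(t)=\psi(\sigma^2+f(x(t)))$. The unknown function $\psi$ is nondecreasing, and $\psi(b)>\psi(a)$ whenever $b>\Gamma a$. The main example is the quantizer $\psi(s)=\lceil\log_\Gamma s\rceil$, which is uniform in decibels.

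\paragraph*{OC-D (beam-dependent distortion, power control)}
The SU may transmit any vector with $\|x(t)\|\le1$, and $q(t)=F(x(t))$. The unknown measurable function $F$ satisfies
\begin{equation}\label{eq:D}
\sigma^2+f(x)\le F(x)\le\Gamma\,(\sigma^2+f(x)).
\end{equation}
Since only the order of the levels matters, this includes the uniform quantizer. It also includes $F(x)=\sigma^2+g(x)f(x)$, where $g(x)\in[1,\Gamma]$ is an uncalibrated transmitter gain that varies with the beam. Our lower bounds under OC-D use functions of this last form.

After $K$ TCs the SU outputs a precoder $T\in\C^{n\times d}$ with orthonormal columns, where $1\le d\le n-r$. We call $T$ \emph{$\epsilon$-accurate} if $\|HT\|^2\le\epsilon\lambda$. The number of null dimensions that the SU gives up is
\[
\ell=n-r-d.
\]
Throughout the paper $0<\epsilon\le r/(n\Gamma)$. This is a mild target: if $G$ has $r$ equal nonzero eigenvalues, a blindly chosen beam already causes an average interference of $\lambda r/n$.

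Nothing can be learned if the interference is buried in the noise. We therefore restrict attention to channels that satisfy
\begin{align}
\tr G&\ge n(r+1)\Gamma\sigma^2 &&\text{under OC-Q},\label{eq:noiseQ}\\
\epsilon\lambda&\ge4d(n-d+1)(r+1)\Gamma^2\sigma^2 &&\text{under OC-D}.\label{eq:noiseD}
\end{align}
The SU knows $n,r,d,\Gamma$ and $\epsilon$, and it may be adaptive and randomized. Let $K_{\rm Q}$ and $K_{\rm D}$ be the least numbers of TCs with which some algorithm outputs an $\epsilon$-accurate precoder with probability at least $0.9$, for every such channel and every admissible $\psi$ or $F$, respectively.

To see where the difficulty comes from, let $n=r+1$ and $G=\lambda(I-vv^*)$, where $v$ is a random unit vector. A fixed unit beam $x$ causes interference $\lambda(1-|v^*x|^2)$. This is less than $\lambda/\Gamma$ with probability only $\Gamma^{-r}$. Hence almost all beams may look alike to the SU.

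The following quantities extend this example. For $k\ge1$, put $m=r+k$ and let $B$ have the ${\rm Beta}(r,k)$ distribution. This is the distribution of $x^*Px$ when $x\in\C^m$ is a fixed unit vector and $P$ is a uniformly random orthogonal projector of rank $r$. Define
\begin{equation}\label{eq:defs}
p_k=\min_{a>0}\Pr\{B\notin[a,\Gamma a]\},\qquad
\pi_k=\Pr\Big\{B\le\frac r{m\Gamma}\Big\},\qquad
\Phi_k=\frac{rm\gamma^2}{k+m\gamma}.
\end{equation}

\begin{lemma}\label{lem:beta}
\begin{enumerate}[(a)]
\item The minimum in \eqref{eq:defs} is attained at some $a_k>r/(m\Gamma)$, and $p_1=\Gamma^{-r}$.
\item $\Pr\{B\le\nu x\}\ge\nu^r\Pr\{B\le x\}$ for all $x>0$ and $0<\nu\le1$.
\item We have
\[
\max\Big\{\frac{\Gamma^{-r}}e,\ \frac{e^{-3\Phi_k/2}}{m(m+1)}\Big\}\le\pi_k\le p_k\le
\min\Big\{\binom{m-1}r\Gamma^{-r},\ 2e^{-\Phi_k/8}\Big\}.
\]
\end{enumerate}
\end{lemma}
\pf See Appendix~\ref{app:lemmas}.

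\section{The Learning Algorithms}

We now present one algorithm for each OC. Both start from random beams, so we first record what a random beam reveals about an arbitrary channel.

\subsection{Random Beams}

\begin{lemma}\label{lem:beam}
Let $A\ne0$ be an $m\times m$ positive semidefinite matrix of rank at most $r$, where $m=r+k$ and $k\ge1$. Let $z$ be uniform on the unit sphere of $\C^m$, and let $\theta=r/(r+1)$. Then
\begin{enumerate}[(a)]
\item $\Pr\{z^*Az\notin[\theta a,\Gamma a]\}\ge p_k/e$ for every $a>0$;
\item $\Pr\{z^*Az\le\theta\tr A/(m\Gamma)\}\ge\pi_k/e^2$;
\item $\Pr\{z^*Az\ge\tr A/m\}\ge1/e$;
\item $\Pr\{|z^*Az-\tau|\le\kappa\|A\|\}\le2m\kappa$ for every real $\tau$ and every $\kappa>0$.
\end{enumerate}
\end{lemma}
\pf See Appendix~\ref{app:lemmas}.

\subsection{The Threshold Algorithm}

A fixed quantizer may be coarse, but each of its thresholds is sharp. Under OC-Q, fix a reference beam $z_0$ and write $q[x]=\psi(\sigma^2+f(x))$. The values $s\ge0$ with $\psi(\sigma^2+s)=q[z_0]$ form an interval, whose endpoints we denote by $\tau_1\le\tau_2$. Using two TCs, the SU can apply either of the following tests to a unit vector $x$:
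\[
\text{Test 1: }\ q[x]\ge q[z_0],\qquad\qquad\text{Test 2: }\ q[x]>q[z_0].
\]
Test $j$ is true if $f(x)>\tau_j$ and false if $f(x)<\tau_j$. It therefore gives the sign of the quadratic form of $Q=(G-\tau_jI)/\lambda$.

Suppose that the SU has found vectors $y,v$ with $y^*Qy<0<v^*Qv$. As a function of real $s$, the quadratic $(y+sv)^*Q(y+sv)$ has roots $s_-<0<s_+$. Both can be found by bisection, and
\begin{equation}\label{eq:vieta}
s_-s_+=\frac{y^*Qy}{v^*Qv}.
\end{equation}
The signs thus yield values of the form, up to one common factor. By varying $y$, the SU recovers a positive multiple of $Q$, and this matrix has the same eigenvectors as $G$.

Algorithm~\ref{alg:Q} gives the details. It uses the set $\mathcal W$ of the $n^2$ vectors $e_j$, $e_j+e_l$ and $e_j+ie_l$ ($j<l$), where $e_1,\dots,e_n$ is the standard basis.

\begin{algorithm}
\caption{The Threshold Algorithm}\label{alg:Q}
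\begin{algorithmic}[1]
\STATE $N\leftarrow\lceil100/p_{n-r}\rceil$, $\kappa\leftarrow1/(100nN)$, $R\leftarrow5/\kappa$, $\mu\leftarrow\kappa/8$, $\eta\leftarrow\epsilon\kappa^3/(8000n)$.
\STATE Draw independent uniform unit vectors $z_0,\dots,z_N\in\C^n$. Transmit $z_0,z_1,z_0,z_2,\dots,z_N,z_0$, which applies both tests to $z_1,\dots,z_N$.
\STATE Choose a test and $u,v\in\{z_1,\dots,z_N\}$ such that the test is false at $u$ and true at $v$. If there is no such choice, stop.
\FOR{$y\in\{u\}\cup\{u\pm\mu w:w\in\mathcal W\}$}
\STATE By bisection, applying the chosen test to $(y+sv)/\|y+sv\|$, find estimates $\hat s_-\in[-R,0]$ and $\hat s_+\in[0,R]$ of the two roots, to accuracy $\eta$.
\STATE $c(y)\leftarrow\hat s_-\hat s_+$.
\ENDFOR
\STATE Let $\hat C$ be the Hermitian matrix with $w^*\hat Cw=[c(u+\mu w)+c(u-\mu w)-2c(u)]/(2\mu^2)$ for all $w\in\mathcal W$.
\STATE Output orthonormal eigenvectors of the $n-r$ smallest eigenvalues of $\hat C$.
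\end{algorithmic}
\end{algorithm}

\subsection{The Dilation Algorithm}

Under OC-D there need not be any sharp threshold. However, the SU can find a minimizer of $F$ in a list $x_1,\dots,x_N$ with $2(N-1)$ TCs, by transmitting each new vector directly after the best one so far. We call this minimizer the \emph{winner}. By \eqref{eq:D},
\begin{equation}\label{eq:winner}
f(\text{winner})\le\Gamma\Big(\sigma^2+\min_if(x_i)\Big).
\end{equation}

The SU never tries to certify that one beam is better than another, which could require their interference levels to differ by a factor $\Gamma^2$. Instead it draws so many beams that one of them is likely to lie slightly more than a factor $\Gamma$ below the average. By \eqref{eq:winner} the winner is then slightly below the average, and the SU stretches its sampling distribution in the winner's direction. This is why the cost is $\Gamma^r$ rather than $\Gamma^{2r}$.

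The stretching step is a space dilation in the sense of Shor \cite{shor}. Similar rank-one updates appear in covariance matrix adaptation \cite{cma} and in rescaling methods for linear programming \cite{dv}. Finding the null directions one at a time in small subspaces follows \cite{bnsl}.

\begin{algorithm}
\caption{The Dilation Algorithm}\label{alg:D}
\begin{algorithmic}[1]
\STATE $m\leftarrow n-d+1$, $\delta\leftarrow1/(2r+2)$, $\alpha\leftarrow\sqrt{1+\delta}-1$.
\STATE $J\leftarrow\lceil8m(r+1)^2\ln(2\Gamma dr/\epsilon)\rceil$, $N\leftarrow\lceil e^2\ln(10dJ)/\pi_{\ell+1}\rceil$.
\FOR{each of the $d$ columns of $T$}
\STATE Choose $W_0\in\C^{n\times m}$ with orthonormal columns, all orthogonal to the columns of $T$ found so far.
\FOR{$j=0,\dots,J-1$}
\STATE Draw independent uniform unit vectors $z_1,\dots,z_N\in\C^m$. Let $W_jz$ be the winner of $W_jz_1,\dots,W_jz_N$.
\STATE $W_{j+1}\leftarrow W_j(I+\alpha zz^*)/\|W_j(I+\alpha zz^*)\|$.
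\ENDFOR
\STATE Let $v_j$ be a top left singular vector of $W_j$. The new column is the winner of $v_0,\dots,v_J$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Lower Bounds and Algorithm Convergence}

The lower bounds in this section hold even if the SU observes the levels $q(t)$ themselves. They therefore also cover comparisons with any number of earlier TCs. We begin with OC-Q.

\begin{theorem}\label{thm:Qlow}
Assume OC-Q with $\psi(s)=\lceil\log_\Gamma s\rceil$. There are arbitrarily large $\lambda$ with the following property. If $G=\lambda P$, where $P$ is a uniformly random orthogonal projector of rank $r$, then any algorithm that uses $K$ TCs outputs a unit vector $v$ with $f(v)\le\lambda r/(n\Gamma)$ with probability at most $(K+1)p_{n-r}$.
\end{theorem}
\pf Let $a=a_{n-r}$. For any large integer $j$, choose $\lambda$ so that $\sigma^2+\lambda a=\Gamma^j$. Every unit vector with $x^*Px\in(a,\Gamma a]$ then produces the level $j+1$.

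Fix the algorithm's random choices, and run it with every level set to $j+1$. This gives $K$ beams and an output $v$, none of which depends on $P$. With probability at least $1-(K+1)p_{n-r}$, all these vectors satisfy $x^*Px\in(a,\Gamma a]$. In that case the true run coincides with this one, by induction on $t$. Its output then has $f(v)>\lambda a>\lambda r/(n\Gamma)$, by Lemma~\ref{lem:beta}(a). \hfill$\Box$

\begin{theorem}\label{thm:Qup}
Assume OC-Q and \eqref{eq:noiseQ}. With probability at least $0.9$, Algorithm~\ref{alg:Q} outputs an $\epsilon$-accurate precoder with $n-r$ columns. It uses $O(1/p_{n-r}+n^2\ln(n/\epsilon))$ TCs. Consequently, there is an absolute constant $C_0$ such that for every $1\le d\le n-r$,
\begin{equation}\label{eq:KQ}
\frac{0.9}{p_{n-r}}-1\le K_{\rm Q}\le C_0\Big(\frac1{p_{n-r}}+n^2\ln\frac n\epsilon\Big).
\end{equation}
\end{theorem}
\pf See Appendix~\ref{app:Q}.

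Theorem~\ref{thm:Qlow} applies to the algorithms of \cite{bnsl,obnsl} when they run at a fixed power. On these channels no choice of $\eta$ makes them reliably gain even one quantization step over a blind beam in fewer than about $1/p_{n-r}$ TCs. Theorem~\ref{thm:Qup} shows that this initial wait is the only exponential cost.

The proof of Theorem~\ref{thm:Qlow} needs the constant-power assumption, because an SU with exact power control can cross a fixed threshold by turning its power down. The next theorem shows that power control does not overcome a beam-dependent error.

\begin{theorem}\label{thm:Dlow}
Assume OC-D. For every $\lambda>0$ there is a random pair $(G,F)$ satisfying \eqref{eq:D}, in which $G/\lambda$ is a projector of rank $r$, such that any algorithm that uses $K$ TCs outputs an $\epsilon$-accurate precoder with $d=n-r-\ell$ columns with probability at most $(K+1)p_{\ell+1}$.
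\end{theorem}
\pf Let $m=r+\ell+1$ and $a=a_{\ell+1}$, and let $\bar x$ denote the first $m$ entries of $x$. Let $P$ be a uniformly random orthogonal projector of rank $r$ in $\C^m$. Define $G$ by $f(x)=\lambda\bar x^*P\bar x$, and put
\[
F(x)=\sigma^2+\operatorname{median}\{f(x),\ \lambda\Gamma a\|\bar x\|^2,\ \Gamma f(x)\}.
\]
Then \eqref{eq:D} holds. Call $x$ \emph{typical} if $a\|\bar x\|^2\le\bar x^*P\bar x\le\Gamma a\|\bar x\|^2$. A fixed $x$ is typical with probability at least $1-p_{\ell+1}$. For typical $x$ we have $F(x)=F_0(x)$, where $F_0(x)=\sigma^2+\lambda\Gamma a\|\bar x\|^2$ does not depend on $P$.

Fix the algorithm's random choices and run it against $F_0$. Since $d+m=n+1$, the range of its output contains a unit vector $v$ supported on the first $m$ entries. With probability at least $1-(K+1)p_{\ell+1}$, the $K$ beams of this run and $v$ are all typical. The true run is then the same, and $f(v)\ge\lambda a>\lambda r/(m\Gamma)\ge\epsilon\lambda$. \hfill$\Box$

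\begin{theorem}\label{thm:Dup}
Assume OC-D and \eqref{eq:noiseD}. With probability at least $0.9$, Algorithm~\ref{alg:D} outputs an $\epsilon$-accurate precoder with $d$ columns. It uses at most $4dJN$ TCs, where $J=O(mr^2\ln(n/\epsilon))$. Consequently, there is an absolute constant $C_1$ such that
\begin{equation}\label{eq:KD}
\frac{0.9}{p_{\ell+1}}-1\le K_{\rm D}\le\frac{C_1\,dJ\ln(dJ)}{\pi_{\ell+1}}.
\end{equation}
In particular, for $d=n-r$,
\begin{equation}\label{eq:full}
0.9\,\Gamma^r-1\le K_{\rm D}\le eC_1\,dJ\ln(dJ)\,\Gamma^r.
\end{equation}
\end{theorem}
\pf See Appendix~\ref{app:D}.

By \eqref{eq:full}, the base $\Gamma$ of the exponential is exact, and extra antennas do not lower it. The SU can shorten the learning time by giving up dimensions. The following corollary says how many.

\begin{corollary}\label{cor:dof}
Consider a sequence of problems with $n\to\infty$ and $\ln(1/\epsilon)\le n^{O(1)}$. Then $K_{\rm Q}\le n^{O(1)}$ if and only if $\Phi_{n-r}=O(\ln n)$, and $K_{\rm D}\le n^{O(1)}$ if and only if $\Phi_{\ell+1}=O(\ln n)$. In particular:
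\begin{enumerate}[(a)]
\item If $\ell=0$, then $K_{\rm D}\le n^{O(1)}$ if and only if $\gamma=O((\ln n)/r)$.
\item If $\gamma r/\ln n\to\infty$, then $K_{\rm D}\le n^{O(1)}$ if and only if
\[
\gamma=O\bigg(\sqrt{\frac{\ln n}r}\bigg)\qquad\text{and}\qquad\ell=\Omega\Big(\frac{\gamma^2r^2}{\ln n}\Big).
\]
\end{enumerate}
\end{corollary}
\pf The first two claims follow by substituting Lemma~\ref{lem:beta}(c) into \eqref{eq:KQ} and \eqref{eq:KD}. Part (a) follows from \eqref{eq:full}. For (b), note that $\Phi_k$ is within a factor of two of $\min\{\gamma r,\ \gamma^2r+\gamma^2r^2/k\}$. \hfill$\Box$

The two models can differ substantially. For $n=2r$, the whole null space can be learned in polynomial time up to $\gamma$ of order $\sqrt{(\ln n)/n}$ under OC-Q, but only up to $\gamma$ of order $(\ln n)/n$ under OC-D.

They also differ in the dependence on $\epsilon$. In \eqref{eq:KQ} the exponential term is added to the term in $\ln(1/\epsilon)$, whereas in \eqref{eq:full} the two are multiplied. The next theorem shows that under OC-D a product is unavoidable.

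\begin{theorem}\label{thm:repeat}
Let $0<c<(\Gamma-1)/(\Gamma+1)$. There is $\rho\in(0,1/2]$, depending only on $c$ and $\Gamma$, with the following property. If $r\ge2$, $d=n-r$, $L$ is a positive integer and $\epsilon<\rho^{2L}/(6\Gamma)$, then
\[
K_{\rm D}\ge L\Big(\tfrac14(1-c^2)^{-(r-1)}-1\Big).
\]
This holds even if the nonzero eigenvalues of $G$ are known to be within a factor of two of each other.
\end{theorem}
\pf See Appendix~\ref{app:repeat}.

Thus, for fixed $\Gamma$, large $r$ and small $\epsilon$, learning the whole null space under OC-D takes at least $e^{\Omega(r)}\ln(1/\epsilon)$ TCs.

We close this section with errors that change from one TC to the next, such as hysteresis. Suppose that an adversary may choose each $q(t)$ anywhere in the range allowed by \eqref{eq:D}. The lower bounds for OC-D still hold. In Algorithm~\ref{alg:D}, let the SU compare every pair in a list and select a vector with the most wins. Such a vector beats every other one either directly or through one intermediate vector, since otherwise that other vector would have more wins. Hence \eqref{eq:winner} holds with $\Gamma^2$ in place of $\Gamma$.

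Appendix~\ref{app:D} uses the observations only through \eqref{eq:winner}. The algorithm therefore succeeds with $\Gamma^2$ in place of $\Gamma$ in its parameters and in \eqref{eq:noiseD}, at a cost of at most $d(JN^2+(J+1)^2)$ TCs. Doubling $\gamma$ multiplies $\Phi_k$ by at most four, so the statements about $K_{\rm D}$ in Corollary~\ref{cor:dof} remain true for these errors.

\section{Numerical Examples}

The simulation in \cite{obnsl} quantizes an SINR range of 25 dB. Four bits spread evenly over this range give a step of $25/16$ dB, that is, $\Gamma\approx1.43$. The table evaluates the lower bound $0.9\,\Gamma^r-1$ for this step, with the TC length of 1 msec used in \cite{obnsl}. The bound applies under OC-Q when $n=r+1$, and under OC-D to the whole null space for every $n>r$.

\begin{center}
\begin{tabular}{c|ccc}
Rank $r$ & 15 & 31 & 63\\\hline
TCs, at least & 197 & $6.2\cdot10^4$ & $6.2\cdot10^9$\\
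Time, at least & 0.19 sec & 62 sec & 72 days
\end{tabular}
\end{center}

For $r=1$ the bound is less than one TC, which is consistent with the good performance reported in \cite{obnsl}. In general, a step of $\Delta$ dB gives $\Gamma^r=10^{r\Delta/10}$. To keep this factor fixed, the PU needs one more quantization bit each time the rank doubles.

\section{Summary and Future Research}

This paper showed that SINR granularity makes the worst-case time of null space learning exponential in the rank. For a fixed quantizer and constant power, this time is $\Theta(1/p_{n-r})$ up to an additive polynomial term. For beam-dependent errors and arbitrary power control, the whole null space costs $\Gamma^r$ TCs up to a polynomial factor, and Corollary~\ref{cor:dof} gives the order of the number of dimensions lost in polynomial time. The upper bounds assume the noise conditions \eqref{eq:noiseQ} and \eqref{eq:noiseD}.

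Some questions remain under OC-D. By Lemma~\ref{lem:beta}(c), the two sides of \eqref{eq:KD} agree up to a polynomial factor for every fixed $\ell$. For large $\ell$, however, we have determined the exponent only up to a constant factor. We have not optimized the polynomial factors in \eqref{eq:noiseD} and \eqref{eq:KD}. Finally, the recurring cost in Theorem~\ref{thm:repeat} has a base smaller than $\Gamma$, and we do not know the optimal base.

\appendices

\section{Proofs of Lemmas~\ref{lem:beta} and~\ref{lem:beam}}\label{app:lemmas}

We use two standard facts. First, if $z$ is uniform on the unit sphere of $\C^m$, then $\omega=(|z_1|^2,\dots,|z_m|^2)$ is uniform on the simplex. The sum $B=\omega_1+\dots+\omega_r$ is ${\rm Beta}(r,k)$, and $(\omega_1,\dots,\omega_r)/B$ is independent of $B$ and uniform on its own simplex. Second, by Gr\"unbaum's inequality \cite{grunbaum}, a closed half-space that contains the centroid of a convex body contains at least a fraction $1/e$ of its volume. Hence a linear function of a uniform point of a simplex is at most its mean with probability at least $1/e$, and is at least its mean with probability at least $1/e$.

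\emph{Proof of Lemma~\ref{lem:beta}:}
(a) The probability $\Pr\{a\le B\le\Gamma a\}$ is continuous in $a$ and tends to zero as $a\to0$ or $a\to\infty$, so it has a maximizer $a_k$. The density of $\ln B$ at the point $\ln b$ is proportional to $b^r(1-b)^{k-1}$. It is strictly increasing for $b<r/(m-1)$. If $\Gamma a<r/(m-1)$, a small increase of $a$ therefore increases the probability. Thus $\Gamma a_k\ge r/(m-1)>r/m$. For $k=1$ this gives $a_1\ge1/\Gamma$. Since $B\le1$, the best such choice is $a_1=1/\Gamma$, and $p_1=\Pr\{B<1/\Gamma\}=\Gamma^{-r}$.

(b) For $x\le1$, substitute $b=\nu b'$ in $\int_0^{\nu x}b^{r-1}(1-b)^{k-1}db$ and use $1-\nu b'\ge1-b'$. The case $x>1$ follows from the case $x=1$.

(c) Put $b_0=r/m$, which is the mean of $B$. Part (a) gives $p_k\ge\Pr\{B<a_k\}\ge\pi_k$. Part (b) and Gr\"unbaum's inequality give $\pi_k\ge\Gamma^{-r}\Pr\{B\le b_0\}\ge\Gamma^{-r}/e$. Since $B$ is distributed as the $r$th smallest of $m-1$ independent uniform variables on $[0,1]$,
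\begin{equation}\label{eq:order}
\binom{m-1}rx^r(1-x)^{k-1}\le\Pr\{B\le x\}\le\binom{m-1}rx^r,\qquad0<x<1.
\end{equation}
Taking $a=1/\Gamma$ in \eqref{eq:defs} now gives $p_k\le\binom{m-1}r\Gamma^{-r}$.

For the two bounds that involve $\Phi_k$, define $E(s)$, whenever $x=b_0e^{-s}<1$, by
\[
e^{-E(s)}=\Big(\frac x{b_0}\Big)^r\Big(\frac{1-x}{1-b_0}\Big)^k.
\]
Then $E(0)=0$ and $E'(s)=rmu/(k+ru)$, where $u=1-e^{-s}$. For $s>0$ we have $s/(1+s)\le u\le\min\{s,1\}$, and so
\begin{equation}\label{eq:Eprime}
\frac{rms}{k+ms}\le E'(s)\le\min\Big\{r,\frac{rms}k\Big\}.
\end{equation}
Integrating the left inequality gives $E(\gamma/2)\ge\Phi_k/8$. Integrating the right one gives
\[
\frac1{E(\gamma)}\ge\max\Big\{\frac1{r\gamma},\frac{2k}{rm\gamma^2}\Big\}
\ge\frac23\Big(\frac1{r\gamma}+\frac k{rm\gamma^2}\Big)=\frac2{3\Phi_k}.
\]
Also, if $s>0$ and $b_0e^s<1$, then $-E'(-s)\ge rm(e^s-1)/k\ge E'(s)$. It follows that $E(-s)\ge E(s)$.

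The value $r$ is a mode of the binomial distribution with parameters $m$ and $b_0$, so $\binom mrb_0^r(1-b_0)^k\ge1/(m+1)$. Moreover, $\binom{m-1}r\ge\binom mr/m$. The left side of \eqref{eq:order} at $x=b_0/\Gamma$ therefore gives
\[
\pi_k\ge\frac{e^{-E(\gamma)}}{m(m+1)}\ge\frac{e^{-3\Phi_k/2}}{m(m+1)}.
\]

Finally, write $B=X/(X+Y)$, where $X$ and $Y$ are independent unit-scale gamma variables of shapes $r$ and $k$. For $x=b_0e^{-s}<1$ and $\xi=(b_0-x)/(x(1-x))$,
\[
\mathbb E\,e^{\xi(xY-(1-x)X)}=(1-\xi x)^{-k}(1+\xi(1-x))^{-r}=e^{-E(s)}.
\]
By Markov's inequality, this bounds $\Pr\{B\le x\}$ when $s>0$ and $\Pr\{B\ge x\}$ when $s<0$. Take $a=b_0e^{-\gamma/2}$ in \eqref{eq:defs}. The upper tail is empty if $b_0e^{\gamma/2}\ge1$, and in either case $p_k\le2e^{-E(\gamma/2)}\le2e^{-\Phi_k/8}$. \hfill$\Box$

\emph{Proof of Lemma~\ref{lem:beam}:}
We may assume that $A={\rm diag}(\lambda_1,\dots,\lambda_r,0,\dots,0)$ with $\lambda_1=\|A\|$. As in \cite{skorski}, write $z^*Az=BS$, where $S=\sum_{i\le r}\lambda_i\omega_i/B$. The variable $S$ is independent of $B$, is almost surely positive, and has mean $\tr A/r$. Note that $\theta^r\ge1/e$.

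(a) Condition on $S$ and put $a'=a/S$. By Lemma~\ref{lem:beta}(b),
\[
\Pr\{B<\theta a'\}+\Pr\{B>\Gamma a'\}\ge\theta^r\Pr\{B\notin[a',\Gamma a']\}\ge p_k/e.
\]

(b) The event occurs if $S\le\tr A/r$ and $B\le\theta r/(m\Gamma)$. These two events are independent, and their probabilities are at least $1/e$ and $\theta^r\pi_k$.

(c) This is Gr\"unbaum's inequality for $\sum_i\lambda_i\omega_i$.

(d) Condition on $\omega_2,\dots,\omega_{m-1}$, which fixes $s=\omega_1+\omega_m$. Then $\omega_1$ is uniform on $[0,s]$. The last eigenvalue of $A$ is zero, so the conditional probability is at most $2\kappa/s$. For $m=2$ we have $s=1$, and otherwise $s$ is ${\rm Beta}(2,m-2)$. In both cases $\mathbb E[1/s]=m-1$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:Qup}}\label{app:Q}

We first show that the algorithm finds $u$ and $v$, and that neither is too close to the threshold. Condition on $z_0$. By OC-Q, $\sigma^2+\tau_2\le\Gamma(\sigma^2+\tau_1)$. There are two cases.
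\begin{itemize}
\item If $\tau_1\ge r\sigma^2$, then $\tau_2\le\Gamma\tau_1/\theta$, and Lemma~\ref{lem:beam}(a) applies with $a=\tau_1/\theta$.
\item If $\tau_1<r\sigma^2$, then $\tau_2<(r+1)\Gamma\sigma^2\le\tr G/n$ by \eqref{eq:noiseQ}, and Lemma~\ref{lem:beam}(c) applies.
\end{itemize}
In both cases each $f(z_i)$, $i\ge1$, lies outside $[\tau_1,\tau_2]$ with probability at least $p_{n-r}/e$.

Line 3 fails only if the levels of $z_1,\dots,z_N$ are all equal to $q[z_0]$, all smaller than it, or all larger than it. The first event has probability at most $e^{-100/e}$. By symmetry among $z_0,\dots,z_N$, each of the other two has probability at most $1/(N+1)<0.01$. By Lemma~\ref{lem:beam}(d), the probability that $|f(z_i)-\tau_j|\le\kappa\lambda$ for some $i\ge1$ and $j\in\{1,2\}$ is at most $4nN\kappa=0.04$. With probability at least $0.9$ none of these events occurs, and we assume this from now on.

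Let $\tau$ be the threshold of the chosen test, and let $Q=(G-\tau I)/\lambda$. Then
\[
u^*Qu<-\kappa,\qquad v^*Qv>\kappa,\qquad\|Q\|\le1,
\]
where the last inequality holds because $0<\tau<\lambda$. Put $C=Q/(v^*Qv)$.

Every $y$ in line 4 satisfies $\|y-u\|\le2\mu=\kappa/4$. Hence $\|y\|\le2$ and
\[
y^*Qy<-\kappa+\kappa/2+\kappa^2/16<0.
\]
In particular, $y$ is not a multiple of $v$, so $y+sv$ never vanishes. At $s=\pm R$,
\[
(y+sv)^*Q(y+sv)\ge\kappa R^2-4R-4=R-4>0.
\]
There is therefore one root in $(-R,0)$ and one in $(0,R)$. Each is found to accuracy $\eta$ by $\lceil\log_2(R/\eta)\rceil$ tests. A test made exactly at a root does no harm, since either answer leaves the root in the closed search interval. By \eqref{eq:vieta}, $|c(y)-y^*Cy|\le2R\eta$.

With exact values, the expression in line 8 would equal $w^*Cw$. Thus $|w^*(\hat C-C)w|\le4R\eta/\mu^2$ for every $w\in\mathcal W$. For any Hermitian matrix $Z$,
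\begin{align*}
2\operatorname{Re}Z_{jl}&=(e_j+e_l)^*Z(e_j+e_l)-Z_{jj}-Z_{ll},\\
-2\operatorname{Im}Z_{jl}&=(e_j+ie_l)^*Z(e_j+ie_l)-Z_{jj}-Z_{ll}.
\end{align*}
These identities show that $\hat C$ is well defined, and that each entry of $\hat C-C$ has modulus at most $12R\eta/\mu^2$. Consequently,
\[
\|\hat C-C\|\le\frac{12nR\eta}{\mu^2}=\frac{3840\,n\eta}{\kappa^3}\le\frac\epsilon2.
\]

The $n-r$ smallest eigenvalues of $C$ are all equal to $c_0=-\tau/(\lambda v^*Qv)$. By Weyl's inequality, those of $\hat C$ are at most $c_0+\epsilon/2$. Every unit vector $x$ in the range of the output therefore satisfies $x^*Cx\le c_0+\epsilon$. This is the same as $f(x)\le\epsilon\lambda\,v^*Qv$, and $v^*Qv\le1$. So the output is $\epsilon$-accurate.

The number of TCs is at most
\[
2N+1+4(2n^2+1)\lceil\log_2(R/\eta)\rceil=O\big(N+n^2\ln(nN/\epsilon)\big).
\]
Since $n^2\ln N\le N+n^2\ln n^2$, this has the stated order. A precoder with fewer columns is obtained by discarding columns. The lower bound in \eqref{eq:KQ} follows from Theorem~\ref{thm:Qlow}, with $\lambda$ large enough for \eqref{eq:noiseQ}. \hfill$\Box$

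\section{Proof of Theorem~\ref{thm:Dup}}\label{app:D}

Consider the computation of one column, and note that $m=r+\ell+1$. Each $W_j$ has norm one and the same range as $W_0$. Thus every transmitted vector has norm at most one, and the columns of $T$ are orthonormal. Define
\[
A_j=W_j^*GW_j,\qquad\Psi_j=\frac{\tr A_j}{\det(W_j^*W_j)^{1/m}},\qquad\zeta=\frac{\epsilon\lambda}{2\Gamma d}.
\]
The matrix $A_j$ has rank at most $r$, and $\Psi_0\le r\lambda$. Since $\|W_j\|=1$, the vector $v_j$ is the image under $W_j$ of a unit vector, and $\det(W_j^*W_j)\le1$. Hence
\begin{equation}\label{eq:chain}
f(v_j)\le\tr A_j\le\Psi_j.
\end{equation}
Condition \eqref{eq:noiseD} is equivalent to
\begin{equation}\label{eq:small}
\Gamma\sigma^2\le\delta\zeta/m.
\end{equation}

Call stage $j$ \emph{good} if one of its samples satisfies $z_i^*A_jz_i\le(1-2\delta)\tr A_j/(m\Gamma)$. A stage with $A_j=0$ is always good. Since $1-2\delta=\theta$, Lemma~\ref{lem:beam}(b) shows that, given the past, a stage fails to be good with probability at most $e^{-N\pi_{\ell+1}/e^2}\le1/(10dJ)$. With probability at least $0.9$ all $dJ$ stages are good, and we assume this from now on.

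Suppose that $j<J$ and $\tr A_j>\zeta$. By \eqref{eq:winner} and \eqref{eq:small}, the winner $W_jz$ satisfies
\[
z^*A_jz\le\Gamma\sigma^2+(1-2\delta)\frac{\tr A_j}m\le(1-\delta)\frac{\tr A_j}m.
\]
We have $(I+\alpha zz^*)^2=I+\delta zz^*$. Before normalization, the update therefore adds $\delta z^*A_jz$ to the trace and multiplies the determinant by $1+\delta$. Normalization does not change $\Psi$. Using $\ln(1+\delta)\ge\delta-\delta^2/2$, we obtain
\[
\frac{\Psi_{j+1}}{\Psi_j}\le\frac{1+\delta(1-\delta)/m}{(1+\delta)^{1/m}}\le\exp\Big(-\frac{\delta^2}{2m}\Big).
\]
If $\tr A_j>\zeta$ for every $j<J$, the choice of $J$ gives $\Psi_J\le r\lambda\,\epsilon/(2\Gamma dr)=\zeta$. In all cases, then, \eqref{eq:chain} gives $f(v_j)\le\zeta$ for some $j\le J$.

By \eqref{eq:winner} and \eqref{eq:small}, the selected column causes interference at most $\Gamma(\sigma^2+\zeta)\le2\Gamma\zeta=\epsilon\lambda/d$. Summing over the columns gives $\|HT\|^2\le\tr(T^*GT)\le\epsilon\lambda$.

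Each column takes at most $2NJ+2J\le4NJ$ TCs. The order of $J$ follows from $\Gamma\le1/\epsilon$. The lower bound in \eqref{eq:KD} follows from Theorem~\ref{thm:Dlow}, with $\lambda$ large enough for \eqref{eq:noiseD}. Finally, \eqref{eq:full} follows from $p_1=\Gamma^{-r}$ and $\pi_1\ge\Gamma^{-r}/e$. \hfill$\Box$

\section{Proof of Theorem~\ref{thm:repeat}}\label{app:repeat}

We reveal the null vector one scale at a time, in the manner of the resisting oracles of \cite{ny}. Since $(1+c)/(1-c)<\Gamma$, we can choose $\rho\in(0,1/2]$ such that
\[
\sqrt{1+c}+2\rho\le\sqrt\Gamma\,\big(\sqrt{1-c}-2\rho\big).
\]
Put $\Lambda=(\sqrt{1+c}+2\rho)^2\ge1$.

Let $w_1,\dots,w_L$ be independent uniform unit vectors in $\C^r$, and let $b_j=\sum_{i=1}^j\rho^iw_i$. Then $b_0=0$ and $\|b_j\|\le1$. For $x\in\C^n$, let $y$ denote its first $r$ entries and $s$ its next entry. Define
\[
f(x)=\lambda_0\|y-sb_L\|^2,\qquad g_j(x)=\|y-sb_{j-1}\|^2+\rho^{2j}|s|^2.
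\]
The matrix $G$ of the form $f$ has rank $r$, and its nonzero eigenvalues are those of $\lambda_0(I+b_Lb_L^*)$. They lie in $[\lambda_0,2\lambda_0]$. We take $\lambda_0$ large enough for \eqref{eq:noiseD}.

Say that $x$ \emph{hits} scale $j$ if $|w_j^*(y-sb_{j-1})|>c\|y-sb_{j-1}\|$. Given $w_1,\dots,w_{j-1}$, a fixed $x$ does so with probability at most $\beta=(1-c^2)^{r-1}$.

Suppose that $x$ does not hit scale $j$. Expanding the square gives
\[
\big|\,\|y-sb_j\|^2-g_j(x)\big|\le2c\rho^j|s|\,\|y-sb_{j-1}\|\le c\,g_j(x).
\]
Also, $\|s(b_L-b_j)\|\le2\rho^{j+1}|s|\le2\rho\sqrt{g_j(x)}$. By the triangle inequality and the choice of $\rho$,
\begin{equation}\label{eq:sandwich}
f(x)\le\lambda_0\Lambda\,g_j(x)\le\Gamma f(x).
\end{equation}
Let $j(x)$ be the first scale that $x$ does not hit, with $j(x)=L+1$ if it hits all of them. Put
\[
F(x)=\begin{cases}\sigma^2+\lambda_0\Lambda\,g_{j(x)}(x),&j(x)\le L,\\ \sigma^2+f(x),&j(x)=L+1.\end{cases}
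\]
By \eqref{eq:sandwich}, this function satisfies \eqref{eq:D}.

Fix the random choices of an algorithm that uses $K$ TCs. Since $d=n-r$, the range of its output contains a unit vector supported on the first $r+1$ entries. Choose one by a fixed rule and call it $x(K+1)$. For this vector and every $j\le L$,
\[
1=\|y\|^2+|s|^2\le2\|y-sb_{j-1}\|^2+3|s|^2\le3\rho^{-2L}g_j(x(K+1)).
\]
If it misses some scale, \eqref{eq:sandwich} and $\lambda\le2\lambda_0$ give $f(x(K+1))\ge\lambda\rho^{2L}/(6\Gamma)>\epsilon\lambda$. Thus the output can be $\epsilon$-accurate only if $x(K+1)$ hits every scale. In that case, let $t_j$ be the first $t$ with $j(x(t))>j$. Then $1\le t_1\le\dots\le t_L\le K+1$.

For $1\le j\le L$, let
\[
F_j(x)=\sigma^2+\lambda_0\Lambda\,g_{\min\{j(x),j\}}(x).
\]
This function depends only on $w_1,\dots,w_{j-1}$. So do the vectors $x^{(j)}(1),\dots,x^{(j)}(K+1)$ obtained by running the algorithm against it. Before time $t_j$, the true run receives the same levels from $F$ as it would from $F_j$. Hence $x(t_j)=x^{(j)}(t_j)$, and this vector hits scale $j$.

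Now fix any sequence $t_1\le\dots\le t_L$. The event that $x^{(j)}(t_j)$ hits scale $j$ is determined by $w_1,\dots,w_j$. Its probability given $w_1,\dots,w_{j-1}$ is at most $\beta$. All $L$ of these events therefore occur with probability at most $\beta^L$. There are $\binom{K+L}L$ such sequences, so the algorithm succeeds with probability at most
\[
\binom{K+L}L\beta^L\le\Big(\frac{e(K+L)\beta}L\Big)^L.
\]
If this is at least $0.9$, then $K+L\ge0.9L/(e\beta)\ge L/(4\beta)$, which proves the theorem. \hfill$\Box$

\end{document}
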